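# A Short Convergence Proof for Steepest Descent in Agnostic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy optimization over a convex policy class that need not contain an optimal policy. Sherman, Koren and Mansour (2025b) showed that, under variational gradient dominance, Steepest Descent Policy Optimization approaches the best in-class value at rate $K^{-2/3}$. Their bound has square-root dependence on the per-step error and no dependence on the number of states. We give a self-contained proof of this theorem that consists of two short lemmas and one induction. The main observation is that the error of linearizing the value function is itself a policy gradient, so that local smoothness follows from one application of the Cauchy–Schwarz inequality. The proof also lowers the dependence on the horizon and on the number of actions.

## 1 Introduction

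Policy optimization methods in reinforcement learning (RL) repeatedly minimize a local model of the long-term cost, built from the states that the current policy visits. In large environments the search is confined to a class $\Pi$, which may exclude every optimal policy. The aim of *agnostic policy learning* is to compete with the best member of $\Pi$.

Sherman et al. (2025b) analyze this problem under a variational gradient dominance (VGD) condition. Their main result (Theorem 1 there) concerns Steepest Descent Policy Optimization (SDPO) with the $L^1$ action norm, over a convex $(\nu,\varepsilon_{\rm vgd})$-VGD class. It states that after $K$ suitably tuned steps, each solved to accuracy $\varepsilon$,

$$
V(\hat\pi)-V^\star(\Pi)=O\left(\frac{\nu^2AH^4}{K^{2/3}}+\nu H^3\sqrt A\,K^{1/6}\sqrt\varepsilon+\varepsilon_{\rm vgd}\right), \tag{1}
$$

where $A$ is the number of actions and $H$ is the effective horizon. Their proof develops a theory of constrained non-Euclidean steepest descent and combines it with estimates imported from Sherman et al. (2025a). In this work, we prove (1) directly from the definitions.

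### 1.1 Our contributions

**Local smoothness from a first derivative.** Differentiating the value difference identity expresses the linearization error of $V$ as the first derivative of another value function. The likelihood-ratio formula writes this derivative as the expectation of a product, and Cauchy–Schwarz bounds it.

**A direct convergence argument.** We compare each SDPO step with one point on a line segment and solve the resulting scalar recursion. Gradient mappings, steepest descent magnitudes, dual norms and local Lipschitz constants are not needed.

**Sharper parameter dependence.** For the same algorithm and assumptions, we obtain smaller powers of $H$ and $A$ (Table 1). The calculation in Appendix D.2 of Sherman et al. (2025b) ends with larger powers of $H$ than (1). Our bound implies (1) as stated.

| Analysis | Coefficient of $\nu^2K^{-2/3}$ | Coefficient of $\nu K^{1/6}\sqrt\varepsilon$ |
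|---|---|---|
| Sherman et al. (2025b), statement | $AH^4$ | $A^{1/2}H^3$ |
| Sherman et al. (2025b), end of proof | $AH^6$ | $A^{1/2}H^5$ |
| **This work** | $A^{1/2}H^3$ | $A^{1/4}H^{5/4}$ |

*Table 1: Last-iterate guarantees for SDPO, up to absolute constants.*

### 1.2 Related work

The closest works are Sherman et al. (2025a,b). The algorithm and the rate are theirs, and so is the plan of combining occupancy-weighted smoothness with the stability of VGD under exploration. Our two lemmas are versions of their statements, with different constants. Appendix A compares the proofs.

**First-order methods.** Bounding the minimum of an upper model by its values on a segment is a standard device (Nesterov, 2013). Our induction adapts the usual Frank–Wolfe analysis (Frank and Wolfe, 1956; Jaggi, 2013), which Sherman et al. (2025b) apply to Conservative Policy Iteration but not to SDPO. Xiao (2022) and Fatkhullin and He (2024) convert gradient dominance into bounds on proximal stationarity measures, for a fixed norm.

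**Policy improvement bounds.** The value difference identity is due to Kakade and Langford (2002). The bounds on the linearization error by Schulman et al. (2015) and Achiam et al. (2017) involve a maximum over states, which the SDPO penalty does not control. Li et al. (2025) save a square root of the horizon in bounds of this kind through the chain rule for KL divergence. Our variance calculation gives an analogous saving.

**Trajectory arguments.** We use the likelihood-ratio formula of Williams (1992), and apply Cauchy–Schwarz to it as in the Cramér–Rao inequality. The decomposition of trajectory Fisher information over visited states is familiar from natural policy gradients (Bagnell and Schneider, 2003). Our treatment of exploration is a step-by-step replacement argument in the style of the simulation lemma (Kearns and Singh, 2002).

## 2 Preliminaries

**Discounted MDPs.** Fix finite state and action sets $\mathcal S,\mathcal A$, a transition kernel $\mathbb P$, a cost $r\colon\mathcal S\times\mathcal A\to[0,1]$, a discount $\gamma\in(0,1)$ and an initial distribution $\rho_0$. Put $A=|\mathcal A|$ and $H=1/(1-\gamma)$. A policy $\pi$ assigns a distribution $\pi_s\in\Delta(\mathcal A)$ to each state, and $\mathbb E_\pi$ denotes expectation over its trajectory $(s_0,a_0,s_1,\dots)$ with $s_0\sim\rho_0$. Its value and occupancy measure are

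$$
V(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t r(s_t,a_t),\qquad
\mu^\pi(s)=\frac1H\sum_{t\ge0}\gamma^t\Pr\nolimits_\pi(s_t=s).
$$

We write $Q^\pi_{s,a}\in[0,H]$ for the expected discounted cost of playing $a$ at $s$ and following $\pi$ afterwards. For $w\in\mathbb R^{\mathcal S\times\mathcal A}$, let

$$
\|w\|_\pi^2=\mathbb E_{s\sim\mu^\pi}\|w_s\|_1^2 .
$$

Any two policies are at distance at most $2$ in this seminorm.

**Learning objective.** Given a policy class $\Pi$, the benchmark is $V^\star(\Pi)=\min_{\pi\in\Pi}V(\pi)$.

### 2.1 Problem setup

An *$\varepsilon$-minimizer* is a feasible point whose objective is within $\varepsilon$ of the minimum. Gradients appear only through $\langle\nabla V(\pi),\pi'-\pi\rangle$, the derivative of $V(\pi+\theta(\pi'-\pi))$ at $\theta=0$.

**Definition 1 (Variational gradient dominance).** The class $\Pi$ is $(\nu,\varepsilon_{\rm vgd})$-VGD if for every $p\in\Pi$ there is $q\in\Pi$ with

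$$
V(p)-V^\star(\Pi)\le\nu\langle\nabla V(p),p-q\rangle+\varepsilon_{\rm vgd}.
$$

Here $\varepsilon_{\rm vgd}\ge0$. We keep the normalization $\nu\ge1$ of Sherman et al. (2025b, Appendix C), under which a smaller constant is replaced by $1$.

Let $u$ be the uniform policy. For an exploration rate $\delta\in(0,1]$, write

$$
\bar p=(1-\delta)p+\delta u,\qquad \Pi^\delta=\{\bar p: p\in\Pi\}.
$$

Policies in $\Pi^\delta$ have all entries at least $\delta/A$, and $\Pi^\delta$ is convex whenever $\Pi$ is.

## 3 Policy learning via differentiation along trajectories

The analysis has three ingredients.

(i) **The linearization error is a policy gradient.** The quantity $V(\pi')-V(\pi)-\langle\nabla V(\pi),\pi'-\pi\rangle$ equals the derivative, from $\pi$ toward $\pi'$, of the value function with state cost $g(s)=\langle Q^{\pi'}_s,\pi'_s-\pi_s\rangle$. It is therefore an expectation over trajectories of $\pi$ alone, which explains why an on-policy penalty controls it (Lemma 1).

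(ii) **Exploration acts on one time step at a time.** The expected cost at time $t$ is affine in each of the $t+1$ decision rules used so far. Hence exploration changes both sides of the VGD inequality only slightly (Lemma 2).

(iii) **SDPO competes with every Frank–Wolfe step.** Each such step is feasible for the SDPO subproblem. The analysis may thus choose its length freely, and a suitable choice accounts for both the rate and the error $\varepsilon$.

## 4 Steepest Descent Policy Optimization

We recall the algorithm of Sherman et al. (2025b), with the $L^1$ action norm.

> **Algorithm 1 (SDPO).** Input: $K\ge1$, $\eta>0$, $\varepsilon\ge0$, $\delta\in(0,1]$ and a class $\Pi$.
>
> Start from any $\pi^1\in\Pi^\delta$. For $k=1,\dots,K$, let $\pi^{k+1}$ be any $\varepsilon$-minimizer over $\pi\in\Pi^\delta$ of
> $$\mathbb E_{s\sim\mu^{\pi^k}}\left[H\langle Q^{\pi^k}_s,\pi_s\rangle+\frac1{2\eta}\|\pi_s-\pi^k_s\|_1^2\right].$$
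> Output $\hat\pi=\pi^{K+1}$.

**Theorem 1.** *If $\Pi$ is convex and $(\nu,\varepsilon_{\rm vgd})$-VGD, and $\eta\le\sqrt{\delta/(AH^5)}$, then every run of SDPO satisfies*

$$
V(\hat\pi)-V^\star(\Pi)\le\frac{9\nu^2}{\eta K}+9\nu\sqrt{\frac\varepsilon\eta}+5\nu H^3\delta+\varepsilon_{\rm vgd}. \tag{2}
$$

*In particular, for $\delta=K^{-2/3}$ and $\eta=\sqrt{\delta/(AH^5)}$,*

$$
V(\hat\pi)-V^\star(\Pi)\le\frac{14\nu^2\sqrt A\,H^3}{K^{2/3}}+9\nu A^{1/4}H^{5/4}K^{1/6}\sqrt\varepsilon+\varepsilon_{\rm vgd}. \tag{3}
$$

Since $A,H\ge1$, the bound (3) implies (1). The tuning requires no knowledge of $\nu$, $\varepsilon$ or $\varepsilon_{\rm vgd}$. The complete proof is in Appendix B.

## A Comparison with prior art

Both proofs use the value difference identity and the policy gradient theorem. Beyond these, the proof of Sherman et al. (2025b) rests on eight lemmas and an abstract convergence theorem.

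- **Descent geometry.** Three lemmas in their Appendix C.1 relate the update to gradient mappings and a steepest descent magnitude. We replace them by evaluating the subproblem at one point, in (9).
- **Lipschitz bounds.** Three lemmas in their Appendix D.1 compute dual norms and a local Lipschitz constant. Our proof has no such step, which removes a factor of $H^4$ from the $1/(\eta K)$ term.
- **Local smoothness.** They import a bound with constant $H^3\sqrt{A/\delta}$. Lemma 1 proves one with constant $\frac12H^{5/2}\sqrt{A/\delta}$.
- **Exploration.** They import an additive VGD loss of $12\nu AH^2\delta$. Lemma 2 proves a loss of $5\nu H^3\delta$. Neither dominates the other, and ours suffices for (3).
- **Inexact updates.** Their convergence theorem treats separately the runs that reach the error floor and those that keep descending. One induction covers both here.

## B Proofs for Section 4

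### B.1 Analysis preliminaries

For policies $\pi,\pi'$ and $\theta\in[0,1]$, write $\pi(\theta)=\pi+\theta(\pi'-\pi)$. We first derive the standard identities that we need.

**The product rule.** For policies $p^0,\dots,p^t$, let $c_t(p^0,\dots,p^t)\in[0,1]$ be the expectation of $r(s_t,a_t)$ when each $a_i$ is drawn from $p^i_{s_i}$. The probability of a trajectory contains one factor from each $p^i$, so $c_t$ is affine in each argument. Hence

$$
\begin{aligned}
V(\pi)&=\sum_{t\ge0}\gamma^tc_t(\pi,\dots,\pi),\\
\langle\nabla V(\pi),\pi'-\pi\rangle&=\sum_{t\ge0}\gamma^t\sum_{i=0}^t\big[c_t(\pi,\dots,\pi',\dots,\pi)-c_t(\pi,\dots,\pi)\big],
\end{aligned}\tag{4}
$$

where $\pi'$ is in position $i$. Termwise differentiation is valid because $\theta\mapsto c_t(\pi(\theta),\dots,\pi(\theta))$ is a polynomial whose derivative is at most $t+1$ in absolute value on $[0,1]$. The same justification applies to any bounded cost and any initial distribution. In particular, $Q^{\pi(\theta)}$ is continuous in $\theta$.

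**Value difference.** Let $v(s)=\langle Q^{\pi'}_s,\pi'_s\rangle$. The Bellman equation gives

$$
\mathbb E_\pi\langle Q^{\pi'}_{s_t},\pi'_{s_t}-\pi_{s_t}\rangle=\mathbb E_\pi\big[v(s_t)-\gamma v(s_{t+1})-r(s_t,a_t)\big].
$$

Multiplying by $\gamma^t$ and summing over $t$ yields the identity of Kakade and Langford (2002):

$$
V(\pi')-V(\pi)=H\,\mathbb E_{s\sim\mu^\pi}\langle Q^{\pi'}_s,\pi'_s-\pi_s\rangle. \tag{5}
$$

Substituting $\pi(\theta)$ for $\pi'$, dividing by $\theta$ and letting $\theta\to0$ gives the policy gradient theorem (Sutton et al., 1999):

$$
\langle\nabla V(\pi),\pi'-\pi\rangle=H\,\mathbb E_{s\sim\mu^\pi}\langle Q^{\pi}_s,\pi'_s-\pi_s\rangle. \tag{6}
$$

Our first lemma comes from substituting $\pi(\theta)$ for the other policy in (5).

**Lemma 1 (Local smoothness).** *If all entries of $\pi$ are at least $\delta/A$, then for every policy $\pi'$,*

$$
\big|V(\pi')-V(\pi)-\langle\nabla V(\pi),\pi'-\pi\rangle\big|\le\frac12\sqrt{\frac{AH^5}{\delta}}\;\|\pi'-\pi\|_\pi^2 .
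$$

*Proof.* Let $T$ be independent of the trajectory, with $\Pr(T=t)=(1-\gamma)\gamma^t$ for $t\ge0$. Under any policy, $s_T$ is distributed according to that policy's occupancy measure. Define

$$
g(s)=\langle Q^{\pi'}_s,\pi'_s-\pi_s\rangle,\qquad F(\theta)=H\,\mathbb E_{\pi(\theta)}\,g(s_T).
$$

Since $\pi'-\pi(\theta)=(1-\theta)(\pi'-\pi)$, identity (5) gives $V(\pi')-V(\pi(\theta))=(1-\theta)F(\theta)$. Differentiating at $0$ and using $F(0)=V(\pi')-V(\pi)$, we find that the linearization error is $F'(0)$.

The likelihood ratio of $(s_0,a_0,\dots,s_t)$ under $\pi(\theta)$ relative to $\pi$ is $\prod_{i<t}(1+\theta\xi_i)$, where $\xi_i=\pi'_{s_i,a_i}/\pi_{s_i,a_i}-1$. Therefore

$$
V(\pi')-V(\pi)-\langle\nabla V(\pi),\pi'-\pi\rangle=F'(0)=H\,\mathbb E_\pi\Big[g(s_T)\sum_{i<T}\xi_i\Big]. \tag{7}
$$

We bound the second moment of each factor. The entries of $Q^{\pi'}_s$ lie in $[0,H]$ and those of $\pi'_s-\pi_s$ sum to zero. Thus $|g(s)|\le\frac H2\|\pi'_s-\pi_s\|_1$, and

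$$
\mathbb E_\pi\,g(s_T)^2\le\frac{H^2}4\|\pi'-\pi\|_\pi^2 .
$$

Given the history up to $s_i=s$, the variable $\xi_i$ has mean zero and second moment

$$
\sum_a\frac{(\pi'_{s,a}-\pi_{s,a})^2}{\pi_{s,a}}\le\frac A\delta\|\pi'_s-\pi_s\|_1^2 .
$$

The $\xi_i$ are therefore orthogonal. Since $\Pr(T>i)=\gamma^{i+1}$,

$$
\mathbb E_\pi\Big(\sum_{i<T}\xi_i\Big)^2=\sum_{i\ge0}\gamma^{i+1}\,\mathbb E_\pi\,\xi_i^2\le\frac{AH}\delta\|\pi'-\pi\|_\pi^2 .
$$

Applying Cauchy–Schwarz to (7) proves the claim. ∎

**Lemma 2 (Exploration).** *If $\Pi$ is $(\nu,\varepsilon_{\rm vgd})$-VGD, then for every $\pi\in\Pi^\delta$ there is $z\in\Pi^\delta$ with*

$$
V(\pi)-V^\star(\Pi)\le\nu\langle\nabla V(\pi),\pi-z\rangle+5\nu H^3\delta+\varepsilon_{\rm vgd}.
$$

*Proof.* Write $\pi=\bar p$ with $p\in\Pi$, take $q$ from Definition 1, and set $z=\bar q$. The function $c_t$ is affine in each argument and takes values in $[0,1]$. Adding exploration to one argument thus changes it by at most $\delta$, and adding exploration to all arguments changes it by at most $(t+1)\delta$. By (4),

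$$
\begin{aligned}
|V(\bar p)-V(p)|&\le\delta\sum_{t\ge0}(t+1)\gamma^t=\delta H^2,\\
\big|\langle\nabla V(\bar p),\bar p-\bar q\rangle-\langle\nabla V(p),p-q\rangle\big|&\le2\delta\sum_{t\ge0}(t+1)^2\gamma^t\le4\delta H^3 .
\end{aligned}
$$

Insert both estimates into Definition 1 and use $H^2\le\nu H^3$. ∎

### B.2 SDPO

*Proof of Theorem 1.* Let

$$
e_k=V(\pi^k)-V^\star(\Pi)-5\nu H^3\delta-\varepsilon_{\rm vgd},
$$

and note that $e_k\le H$.

**One step.** By (6), the objective in Algorithm 1 differs by a constant from

$$
m_k(\pi)=\langle\nabla V(\pi^k),\pi-\pi^k\rangle+\frac1{2\eta}\|\pi-\pi^k\|_{\pi^k}^2 . \tag{8}
$$

Lemma 1 and the condition on $\eta$ give $e_{k+1}\le e_k+m_k(\pi^{k+1})$. Lemma 2 provides $z\in\Pi^\delta$ with $\langle\nabla V(\pi^k),z-\pi^k\rangle\le-e_k/\nu$. For every $\alpha\in[0,1]$, the policy $\pi^k+\alpha(z-\pi^k)$ lies in $\Pi^\delta$ and is within distance $2\alpha$ of $\pi^k$. As $\pi^{k+1}$ is an $\varepsilon$-minimizer of $m_k$,

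$$
e_{k+1}\le e_k+m_k\big(\pi^k+\alpha(z-\pi^k)\big)+\varepsilon\le\Big(1-\frac\alpha\nu\Big)e_k+\frac{2\alpha^2}\eta+\varepsilon . \tag{9}
$$

**Induction.** Put $B=9\nu^2/\eta$ and $N=\nu/\sqrt{\eta\varepsilon}$, with $N=\infty$ if $\varepsilon=0$. We show by induction on $k\le K+1$ that

$$
e_k\le B/n\qquad\text{for every real } n \text{ with } 0<n\le\min\{k,N\}.
$$

If $n\le2\nu$, then $B/n\ge1/\eta\ge H\ge e_k$. This case covers $k=1$.

If $n>2\nu\ge2$, the induction hypothesis gives $e_{k-1}\le B/(n-1)$, and $n\le N$ gives $\varepsilon\le\nu^2/(\eta n^2)$. Taking $\alpha=2\nu/n$ in (9),

$$
e_k\le\Big(1-\frac2n\Big)\frac B{n-1}+\frac{8\nu^2}{\eta n^2}+\frac{\nu^2}{\eta n^2}
=\frac Bn\Big(1-\frac1{n-1}+\frac1n\Big)\le\frac Bn .
$$

This completes the induction. With $k=K+1$ and $n=\min\{K,N\}$ we obtain $e_{K+1}\le B/K+B/N$, which is (2). Substituting $\delta=K^{-2/3}$ and $1/\eta=\sqrt A\,H^{5/2}K^{1/3}$ gives (3). ∎
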